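# A Short Proof of the Oracle Property of the 2-Norm Group MCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Breheny and Ma (2012) gave conditions under which the global minimizer of the 2-norm group MCP criterion equals the oracle least squares estimator in high-dimensional models. Their argument rests on a bound for the size of the selected model, whose proof is omitted. We give a short, complete proof that needs neither this bound nor any optimality condition. The criterion at an arbitrary point is compared directly with its value at the oracle estimator, by taking a random sample of the groups. The rank condition and the probability bound are unchanged, and the requirement on the concavity parameter is weakened.

*Key words and phrases:* Concave group selection, global minimizer, oracle property, pivotal sampling, sparse Riesz condition.

## 1. Introduction

Suppose that a response vector $y\in\mathbb R^n$ depends on $J$ disjoint groups of predictors through

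$$
y=\sum_{j=1}^J X_j\beta_j^o+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}
$$

where $X_j$ is a fixed $n\times d_j$ matrix, standardized so that $X_j'X_j/n=I_{d_j}$. A penalized estimator has the oracle property if, with high probability, it equals the least squares fit on the groups with $\beta_j^o\ne0$.

This property has been studied for several kinds of solutions. Zhang (2010) introduced the minimax concave penalty (MCP) for individual variables. Under the sparse Riesz condition of Zhang and Huang (2008), he proved the oracle property for the solution on a continuous path, which need not be the global minimizer. Fan, Xue and Zou (2014) and Feng and Zhang (2019) treated other local solutions. Zhang and Zhang (2012) treated global solutions, without groups and under different conditions. They first bound the estimation error, then bound the model size, and finally prove uniqueness among sparse local solutions.

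Huang, Breheny and Ma (2012, Theorem 4.2) stated the oracle property for the global 2-norm group MCP estimator, allowing $J\gg n$. They bound the number of selected groups and then apply the Karush–Kuhn–Tucker (KKT) conditions in the reduced model. The main difficulty is the first step, which is the third lemma of their Appendix. In place of a proof, they refer to the argument for Lemma 1 of Zhang (2010).

In this article we prove their theorem without reducing the model. We replace the difference between a competitor and the oracle estimator by an unbiased random vector supported on a sample of the groups. Sampling of this kind goes back to Maurey. Oliveira (2013) used it to extend lower bounds for quadratic forms from sparse vectors to all vectors, and Cai and Zhang (2014) used a related convex decomposition in compressed sensing. Our sampling scheme is the pivotal method of Deville and Tillé (1998), which is closely related to pipage rounding (Ageev and Sviridenko, 2004); see Weare and Webber (2023) for its use in sparsifying vectors. What we add is that one variance inequality for this scheme controls both the design and the noise, precisely enough to give the theorem with its stated constants.

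Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses the argument. All proofs are in the Appendix.

## 2. The 2-Norm Group MCP

Write $\|\cdot\|$ for the Euclidean norm. For $t\ge0$ and $\lambda,\gamma>0$, the MCP is

$$
\rho(t;\lambda,\gamma)=\int_0^t(\lambda-x/\gamma)_+\,dx
=\frac{\gamma\lambda^2}{2}-\frac{(\gamma\lambda-t)_+^2}{2\gamma}.\tag{2.1}
$$

It is concave in $t$, nondecreasing in both $t$ and $\lambda$, and at least $\lambda t-t^2/(2\gamma)$. Put $X=(X_1,\ldots,X_J)$ and $\lambda_j=\sqrt{d_j}\,\lambda$. The 2-norm group MCP estimator $\hat\beta(\lambda,\gamma)$ is any global minimizer of

$$
L(\beta)=\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^J\rho(\|\beta_j\|;\lambda_j,\gamma).
$$

Let $S=\{j:\beta_j^o\neq0\}$. The oracle estimator $\hat\beta^o$ minimizes $\|y-X\beta\|$ subject to $\beta_j=0$ for $j\notin S$.

## 3. Oracle Property of the Global Minimizer

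For a set $A$ of groups, let $X_A=(X_j:j\in A)$ and $d_{\min}(A)=\min_{j\in A}d_j$. Put $d_{\max}=\max_jd_j$ and $\beta_*^o=\min_{j\in S}\|\beta_j^o\|/\sqrt{d_j}$, a minimum over the empty set being $\infty$. The smallest eigenvalues of $X'X/n$ and $X_S'X_S/n$ are denoted by $c_{\min}$ and $c_1$. The bounds involve

$$
h(t,k)=\exp\{-k(\sqrt{2t-1}-1)^2/4\},\qquad t>1,
$$

which we extend by the trivial value $h(t,k)=1$ for $t\le1$. Set

$$
\begin{aligned}
\eta_{1n}(\lambda)&=(J-|S|)\,h\bigl(n\lambda^2/\sigma^2,\ d_{\min}(S^c)\bigr),\\
\eta_{2n}(\lambda)&=|S|\,h\bigl(c_1n(\beta_*^o-\gamma\lambda)^2/\sigma^2,\ d_{\min}(S)\bigr).
\end{aligned}
$$

The convex case, Theorem 4.1 of Huang, Breheny and Ma (2012), comes out of the first step of our argument.

**Theorem 3.1.** *In model (1.1), let $c_{\min}>0$, $\gamma>1/c_{\min}$, $\beta_*^o>\gamma\lambda$ and $n\lambda^2>\sigma^2$. Then*

$$
\mathrm P\bigl(\hat\beta(\lambda,\gamma)\ne\hat\beta^o\bigr)\le\eta_{1n}(\lambda)+\eta_{2n}(\lambda).
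$$

In high dimensions $c_{\min}=0$, and its place is taken by the sparse Riesz condition $\mathrm{SRC}(d^*,c_*,c^*)$. For an integer rank $d^*$ and $0<c_*\le c^*<\infty$, this requires

$$
c_*\|v\|^2\le\|X_Av\|^2/n\le c^*\|v\|^2\qquad\text{for all } v \text{ and all } |A|\le d^*.
$$

Put $K_*=c^*/c_*-1/2$, $m_*=K_*|S|$, $d_s=\max(\{1\}\cup\{d_j:j\in S\})$ and $\xi=1/(4c^*d_s)$. Set

$$
\eta_{3n}(\lambda)=\left\{\frac{e(J-|S|)}{m_*}\right\}^{m_*}
h\left(\frac{\xi n\lambda^2}{\sigma^2d_{\max}},\ m_*d_{\max}\right),
$$

read as $1$ when $S$ is empty. The number $m_*$ need not be an integer.

**Theorem 3.2.** *In model (1.1), let $X$ satisfy $\mathrm{SRC}(d^*,c_*,c^*)$ with $d^*\ge(K_*+1)|S|d_s$. If $\beta_*^o>\gamma\lambda$, $n\lambda^2\xi>\sigma^2d_{\max}$ and $\gamma>4/(3c_*)$, then*

$$
\mathrm P\bigl(\hat\beta(\lambda,\gamma)\ne\hat\beta^o\bigr)\le\eta_{1n}(\lambda)+\eta_{2n}(\lambda)+\eta_{3n}(\lambda).
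$$

*The same bound holds for the probability that $\hat\beta^o$ fails to be the unique global minimizer of $L$.*

Theorem 4.2 of Huang, Breheny and Ma (2012) has the same bound and the same hypotheses, except that it requires $\gamma\ge c_*^{-1}\sqrt{4+c_*/c^*}$. That threshold exceeds $2/c_*$, so Theorem 3.2 contains their result.

## 4. Discussion

### 4.1 Structure of the Proof

Let $\hat\beta^o+u$ be a competitor. We measure the part of $u$ outside $S$ by a capped sum of its group norms. If this sum is small, then $u$ is the mean of a random vector with at most $d^*$ nonzero groups, and the SRC supplies enough curvature to offset the concavity of the penalty. If it is large, the penalty paid outside $S$ exceeds all that can be gained by fitting the noise and by shrinking the groups in $S$. The noise bound in this second case plays the role of the null consistency condition of Zhang and Zhang (2012).

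Both cases follow from Lemma A.2. No property of a minimizer is used, so there are no KKT conditions, solution paths, or preliminary bounds on the estimation error or the model size. The only result quoted is a chi-square tail inequality.

### 4.2 Conditions and Scope

The proof needs only $d^*\ge|S|+K_*\sum_{j\in S}d_j$, and it remains valid with the larger value $\xi=1/(4c^*)$. If $c^*/c_*\ge11/6$, then $\gamma>1/c_*$ suffices, because (A.5) below then holds with $a=1$ and $b=c_*$.

The argument relies on the condition $\beta_*^o>\gamma\lambda$, so it gives no bound on the model size for weak signals. It also does not show that a given algorithm finds the global minimizer.

## Appendix

**Lemma A.1.** *Let $G$ be a centered Gaussian vector whose covariance matrix has rank at most $k$ and eigenvalues at most $v$. Then $\mathrm P(\|G\|^2>kvt)\le h(t,k)$.*

*Proof.* We may assume $t>1$. The variable $\|G\|^2$ is stochastically dominated by $v\chi_k^2$. Laurent and Massart (2000, Lemma 1) showed that $\mathrm P(\chi_k^2\ge k+2\sqrt{kx}+2x)\le e^{-x}$ for $x>0$. Take $x=k(\sqrt{2t-1}-1)^2/4$. ∎

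Let $Z=X/\sqrt n$, and let $P_A$ be the orthogonal projection onto the column space of $X_A$. Put

$$
w=(y-X\hat\beta^o)/\sqrt n=(I_n-P_S)\varepsilon/\sqrt n,\qquad z_j=\|Z_j'w\|,
$$

so that $z_j=0$ for $j\in S$. For a coefficient vector $u$, write $t_j=\|u_j\|$ and

$$
Q(u)=\|Zu\|^2-2w'Zu,\qquad \Delta(u)=2L(\hat\beta^o+u)-2L(\hat\beta^o).
$$

In both theorems we show that $\Delta(u)>0$ for all $u\ne0$, outside an event of the stated probability.

**Proof of Theorem 3.1.** Consider the events

$$
\Omega_1=\{z_j\le\lambda_j\ \text{ for all } j\notin S\},\qquad
\Omega_2=\{\|\hat\beta_j^o\|\ge\gamma\lambda_j\ \text{ for all } j\in S\}.
$$

The centered Gaussian vectors $Z_j'w$ and $\hat\beta_j^o-\beta_j^o$ have covariance matrices at most $(\sigma^2/n)I_{d_j}$ and $\{\sigma^2/(nc_1)\}I_{d_j}$, respectively. If $\Omega_2$ fails, then $\|\hat\beta_j^o-\beta_j^o\|>\sqrt{d_j}(\beta_*^o-\gamma\lambda)$ for some $j\in S$. Lemma A.1 and the union bound therefore give

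$$
\mathrm P(\Omega_1^c)\le\eta_{1n}(\lambda),\qquad \mathrm P(\Omega_2^c)\le\eta_{2n}(\lambda).\tag{A.1}
$$

On $\Omega_2$, we have $(\gamma\lambda_j-\|\hat\beta_j^o+u_j\|)_+\le\min(t_j,\gamma\lambda_j)$ for $j\in S$. Hence, by (2.1),

$$
\Delta(u)\ge Q(u)+\sum_{j\notin S}2\rho(t_j;\lambda_j,\gamma)-\frac1\gamma\sum_{j\in S}\min(t_j,\gamma\lambda_j)^2.\tag{A.2}
$$

Since $w'Zu\le\sum_{j\notin S}z_jt_j$ and $2\rho(t;\lambda_j,\gamma)\ge2\lambda_jt-t^2/\gamma$, it follows that

$$
\Delta(u)\ge\|Zu\|^2-\|u\|^2/\gamma+2\sum_{j\notin S}(\lambda_j-z_j)t_j.\tag{A.3}
$$

On $\Omega_1\cap\Omega_2$, this is at least $(c_{\min}-1/\gamma)\|u\|^2$, which is positive for $u\ne0$. ∎

Inequalities (A.1)–(A.3) require $c_1>0$ but not $c_{\min}>0$, so they also hold in the setting of Theorem 3.2. In what follows, $\mathrm E$ refers only to the sampling of groups, with the data held fixed, and $0/0=0$.

**Lemma A.2.** *Suppose the SRC holds with $d^*\ge2$. Fix $u$ and numbers $p_j\in[0,1]$, $j\notin S$, with $p_j>0$ whenever $u_j\ne0$. There is a random set $A\subseteq S^c$ that contains each $j$ with probability $p_j$ and always satisfies $\lfloor\sum p_j\rfloor\le|A|\le\lceil\sum p_j\rceil$, such that the vector $V$ given by*

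$$
V_j=u_j\quad(j\in S),\qquad V_j=1_{\{j\in A\}}\,u_j/p_j\quad(j\notin S)
$$

*has mean $u$ and*

$$
\mathrm E\|ZV\|^2-\|Zu\|^2\le c^*\bigl(\mathrm E\|V\|^2-\|u\|^2\bigr)=c^*\sum_{j\notin S}\bigl(t_j^2/p_j-t_j^2\bigr).\tag{A.4}
$$

*Proof.* Start from $x=(p_j)$ in the cube $[0,1]^{S^c}$. While $x$ has two noninteger coordinates, consider the maximal segment in the cube through $x$ along which only these two vary and their sum is fixed. Move to one of its endpoints, with probabilities that make the mean displacement zero. If a single noninteger coordinate remains, round it to $0$ or $1$, again with mean displacement zero.

Each move makes at least one more coordinate an integer. After at most $J$ moves, $x$ is thus the indicator of a set $A$, and its mean is still $(p_j)$. Only the final rounding can change $\sum x_j$, which gives the bounds on $|A|$.

Along the way, the vector with blocks $u_j$ for $j\in S$ and $x_ju_j/p_j$ for $j\notin S$ is a martingale running from $u$ to $V$. Each of its increments $D_k$ involves at most two groups. Orthogonality of martingale increments and the SRC give

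$$
\mathrm E\|ZV\|^2-\|Zu\|^2=\sum_k\mathrm E\|ZD_k\|^2\le c^*\sum_k\mathrm E\|D_k\|^2=c^*\bigl(\mathrm E\|V\|^2-\|u\|^2\bigr).
$$

Finally, $\mathrm E\|V_j\|^2=t_j^2/p_j$ for $j\notin S$. ∎

**Proof of Theorem 3.2.** We may assume $\eta_{3n}(\lambda)<1$, so $S$ is nonempty and $d^*\ge2$. Define

$$
\Omega_3=\Bigl\{\|P_{S\cup A}w\|^2\le\frac{\lambda^2|A|}{4c^*}\ \text{ for all } A\subseteq S^c \text{ with } |A|\ge m_*\Bigr\}.
$$

Let $h_0=h(\xi n\lambda^2/(\sigma^2d_{\max}),d_{\max})$ and $r=(J-|S|)h_0$. Then $\eta_{3n}(\lambda)=(er/m_*)^{m_*}$, so $r<m_*$. We have $P_{S\cup A}w=(P_{S\cup A}-P_S)\varepsilon/\sqrt n$, and the projection on the right has rank at most $|A|d_{\max}$. Since $\xi\le1/(4c^*)$, Lemma A.1 shows that a given $A$ violates the inequality in $\Omega_3$ with probability at most $h_0^{|A|}$. Thus

$$
\mathrm P(\Omega_3^c)\le\sum_{k\ge m_*}\frac{r^k}{k!}\le\Bigl(\frac r{m_*}\Bigr)^{m_*}\sum_{k\ge0}\frac{m_*^k}{k!}=\eta_{3n}(\lambda).
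$$

By (A.1), it remains to fix data in $\Omega_1\cap\Omega_2\cap\Omega_3$ and $u\ne0$, and to prove that $\Delta(u)>0$.

Let $q=\sum_{j\in S}d_j$ and $m=\lceil K_*q\rceil$. Then $m\ge m_*$, and $|S|+m\le d^*$ because $d^*$ is an integer. Put

$$
\delta=c^*-c_*=\Bigl(K_*-\frac12\Bigr)c_*,\qquad
a=\Bigl(1+\frac1{2K_*^2}\Bigr)^{-1},\qquad
b=c^*-\frac\delta a=c_*\Bigl(1-\frac1{2K_*}+\frac1{4K_*^2}\Bigr).
$$

We have $b\ge3c_*/4$ and $K_*/a=K_*+1/(2K_*)\ge\sqrt2$. With $\gamma>4/(3c_*)$, these formulas give

$$
\gamma b>1,\qquad \delta<K_*b,\qquad a\le3K_*/4,\qquad \gamma c^*\ge\max(4/3,K_*).\tag{A.5}
$$

Finally, let

$$
\tau_0=\gamma\lambda/K_*,\qquad N(\tau)=\sum_{j\notin S}\min(t_j/\tau,\,a),
$$

where each summand is extended to $\tau=0$ by continuity.

*Case 1: $N(\tau_0)\le m$.* Let $\tau\in[0,\tau_0]$ be the smallest number with $N(\tau)\le m$. Then $N(\tau)=m$ unless $\tau=0$. Apply Lemma A.2 with $p_j=\min(t_j/\tau,a)$. Since $|S\cup A|\le d^*$, the SRC gives $\|ZV\|^2\ge c_*\|V\|^2$. Also $t_j^2/p_j\le t_j^2/a+\tau^2p_j$, so $\mathrm E\|V\|^2\le\|u\|^2/a+m\tau^2$. By (A.4),

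$$
\|Zu\|^2\ge c^*\|u\|^2-\delta\,\mathrm E\|V\|^2\ge b\|u\|^2-\delta m\tau^2.\tag{A.6}
$$

If $\tau>0$, then $|A|=m$, and the Cauchy–Schwarz inequality, the SRC and $\Omega_3$ yield

$$
\sum_{j\in A}z_j\le\sqrt m\,\|Z_A'w\|\le\sqrt{mc^*}\,\|P_{S\cup A}w\|\le m\lambda/2.
$$

Using $\Omega_1$, $t_j\ge\tau p_j$ and $\lambda_j\ge\lambda$, we obtain

$$
2\sum_{j\notin S}(\lambda_j-z_j)t_j\ge2\tau\,\mathrm E\sum_{j\in A}(\lambda_j-z_j)\ge m\lambda\tau.\tag{A.7}
$$

This also holds when $\tau=0$.

By (A.5), $1<\gamma b$ and $\delta\tau\le\delta\tau_0<\gamma b\lambda$. Therefore (A.6) implies

$$
0<b\|u\|^2\le\|Zu\|^2+\delta m\tau^2<\gamma b\bigl(\|Zu\|^2+m\lambda\tau\bigr),
$$

the last inequality being strict because $\|Zu\|$ and $\tau$ cannot both vanish. Combining this with (A.3) and (A.7) gives $\Delta(u)\ge\|Zu\|^2+m\lambda\tau-\|u\|^2/\gamma>0$.

*Case 2: $N(\tau_0)>m$.* Let $\theta=\lambda/(2c^*)$, so that $\theta\le\min(\tau_0,3\gamma\lambda/4)$ by (A.5). Apply Lemma A.2 with $p_j=\min(t_j/\theta,1)$. Now $\sum p_j\ge N(\tau_0)>m$, so $|A|\ge m$. As $ZV$ lies in the range of $P_{S\cup A}$, completing the square and using $\Omega_3$ gives

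$$
Q(V)\ge-\|P_{S\cup A}w\|^2\ge-c^*\theta^2|A|.
$$

Taking expectations and using $\mathrm EV=u$ and (A.4), we find

$$
Q(u)\ge-c^*\sum_{j\notin S}\bigl(\theta^2p_j+t_j^2/p_j-t_j^2\bigr)=-\sum_{j\notin S}\psi(t_j),\tag{A.8}
$$

where $\psi(t)=\lambda t-c^*t^2$ for $t\le\theta$ and $\psi(t)=\lambda^2/(4c^*)$ for $t\ge\theta$.

Let $g(t)=2\rho(t;\lambda,\gamma)-\psi(t)$. On $[0,\theta]$, we have $g(t)=\lambda t+(c^*-1/\gamma)t^2\ge\lambda t$. On $[\theta,\infty)$, the function $g$ is concave and nondecreasing, and $\gamma c^*\ge4/3$ gives

$$
g(3\gamma\lambda/4)=\frac{15}{16}\gamma\lambda^2-\frac{\lambda^2}{4c^*}\ge\frac34\gamma\lambda^2.
$$

Hence $g(t)\ge\lambda\min(t,3\gamma\lambda/4)\ge\lambda\min(t,a\tau_0)$ for all $t\ge0$, where the second step uses $a\le3K_*/4$. By (A.2), (A.8) and $\lambda_j\ge\lambda$,

$$
\Delta(u)\ge\sum_{j\notin S}g(t_j)-\gamma\lambda^2q\ge\lambda\tau_0N(\tau_0)-\gamma\lambda^2q>\gamma\lambda^2\Bigl(\frac m{K_*}-q\Bigr)\ge0.
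$$

In both cases $\Delta(u)>0$, so $\hat\beta^o$ is the unique global minimizer of $L$ on $\Omega_1\cap\Omega_2\cap\Omega_3$. ∎

## References

Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* **8** 307–328.

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory* **60** 122–132.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* **85** 89–101.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42** 819–849.

Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* **47** 3069–3098.

Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. *Statist. Sci.* **27** 481–499.

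Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Weare, J. and Webber, R. J. (2023). Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. arXiv:2309.17270.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36** 1567–1594.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27** 576–593.
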